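# Exact PPT entanglement cost of bipartite quantum channels: single-copy formulas and an unbounded gap between parallel and sequential simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact entanglement cost of every finite-dimensional bipartite quantum channel when operations that completely preserve positivity of the partial transpose (PPT) are free. We treat parallel simulation and causal simulation, in which the simulator is an arbitrary PPT comb. Each cost is given by a variational formula involving one copy of the Choi operator, and each is computable to any accuracy. The formulas optimize over plurisubharmonic functions, and we do not claim that they can be evaluated efficiently. The two costs agree if only one party has an input. If both parties have inputs, the parallel cost can be arbitrarily small while the causal cost is arbitrarily large. The causal cost is a lower bound on the sequential cost in the model of Wang and Wilde, so the same separation holds between parallel and sequential simulation.

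## I. Introduction

### A. Background

The exact entanglement cost is the number of ebits per copy needed to produce a state, or to simulate a channel, with no error. Audenaert, Plenio, and Eisert [1] began its study under the PPT operations of Rains [2].

Wang and Wilde [3] treated point-to-point channels, both in parallel and in the sequential setting of [4]. Their main theorem asserts that the two costs coincide and equal a semidefinite program, the $\kappa$-entanglement. Their one-shot analysis is correct, but the $\kappa$-entanglement is not additive [5, 6], so their parallel formula needs a regularization.

For states the problem has since been solved. Lami, Mele, and Regula [6] expressed the cost as the limit of a hierarchy of semidefinite programs. Brinster *et al.* [7] showed that no fixed level suffices in all dimensions. Mele, Sen, and Lami [8] proved that a level depending on the dimension does suffice; see also [9] for two qutrits.

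States and point-to-point channels are special cases of bipartite channels, in which Alice and Bob each have an input and an output. Gour and Scandolo [10] extended the one-shot analysis to this setting. The asymptotic formula they proposed reduces to the $\kappa$-entanglement on states, so the counterexample of [6] applies to it. Bäuml *et al.* [11] also discussed the exact and sequential costs of bipartite channels. To our knowledge, neither an unregularized formula for these costs nor the relation between them has been established.

### B. Summary of results

All systems in this paper are finite-dimensional. We consider the parallel, causal, and sequential costs, which satisfy $E^{\rm p}\le E^{\rm c}\le E^{\rm seq}$. A causal simulator is PPT and produces each output independently of later inputs. A sequential simulator, as in [3], must in addition be a composition of PPT channels, one for each use.

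In Section II we define two sets $\mathcal W^{\rm p}\subseteq\mathcal W^{\rm c}$ of positive operators on a single copy of the input and output systems. They depend only on the dimensions. In Section III we prove that every bipartite channel $\mathcal N$, with partially transposed Choi operator $J^\Gamma$, satisfies
$$
E^{\bullet}(\mathcal N)=\log_2\sup_{u,v\in\mathcal W^\bullet}\big\|\sqrt u\,J^\Gamma\sqrt v\big\|_1,\qquad \bullet\in\{{\rm p},{\rm c}\}. \tag{1}
$$
We deduce that both costs are computable, and that they coincide for point-to-point channels.

In Section IV we construct, for every $\varepsilon>0$, a bipartite channel with
$$E^{\rm p}\le\varepsilon\qquad\text{and}\qquad E^{\rm seq}\ge E^{\rm c}\ge1/\varepsilon .$$
We also show that $E^{\rm p}$ and $E^{\rm c}$ are not additive, unlike the cost of states [6]. We do not determine $E^{\rm seq}$ itself: for that cost, (1) is a lower bound.

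Several ideas come from earlier work. The one-shot reduction is from [3, 10], and chains of alternating operator inequalities are from [6]. Achievability rests on the Positivstellensatz of Catlin and D'Angelo [12] and on Hörmander's $\bar\partial$-estimate [13]. Our approximation result, Proposition 4, is a matrix analogue of a theorem of Bergweiler and Eremenko [14] on polynomials with positive coefficients, and it follows their overall strategy. Tan and To [15] used [12] to obtain positivity of coefficients in the commutative setting.

## II. Extremal gauges

### A. Notation

A bipartite channel has input $I=A_0B_0$ and output $O=A_1B_1$. Its Choi operator $J$ is normalized by $\operatorname{Tr}_OJ=\mathbb 1_I$. Let $V$ be the space of all operators on $IO$, let $D=|I||O|\ge2$, and put $T=\mathbb 1_{IO}/|O|$.

The map $\Gamma$ transposes all of Bob's systems. Put $\Gamma_0=\mathrm{id}$ and $\Gamma_1=\Gamma$. For $s=0,1$, write $X\le_sY$ if $\Gamma_s(Y-X)\ge0$, and write $X\le_2Y$ if both relations hold. Strict inequalities refer to positive definiteness. An operator is *PPT* if it is $\ge_20$. We often use the identity $\operatorname{Tr}XY=\operatorname{Tr}X^\Gamma Y^\Gamma$, and the fact that $\pm X\le S$ and $\pm X'\le S'$ imply $\pm X\otimes X'\le S\otimes S'$.

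For $s=0,1,2$ define
$$
\mathcal C_s=\{w\in V:w\ge_s0\},\qquad \mathcal K_s=\{Q\in\mathcal C_s:\operatorname{Tr}_OQ=\mathbb 1\},
$$
$$
h_s(w)=\max_{Q\in\mathcal K_s}\operatorname{Tr}Qw,\qquad \mathcal T_s=\{w\in\mathcal C_s:h_s(w)\le1\}.
$$
Each $\mathcal T_s$ is compact and convex and contains $\mathbb 1/|I|$. Its elements have trace at most $|O|$. By semidefinite duality, $w\in\mathcal T_0$ if and only if $0\le w\le\rho\otimes\mathbb 1_O$ for some state $\rho$. Also $\mathcal T_1=\mathcal T_0^\Gamma$. Finally, set
$$
\mathcal T^{\rm p}=\mathcal T_0\cup\mathcal T_1,\qquad \mathcal T^{\rm c}=\mathcal T_0\cup\mathcal T_1\cup\mathcal T_2 .
$$

### B. Definition and basic properties

**Definition 1 (Gauge).** A *gauge* is an upper semicontinuous function $f:V\to[0,\infty)$ with the following properties.

- **(G1)** $f(\zeta w)=|\zeta|f(w)$ for $\zeta\in\mathbb C$, and $\log f$ is plurisubharmonic.
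- **(G2)** For $s=0,1$, one has $f(w)^2\le f(u)f(v)$ whenever $\begin{pmatrix}u&w\\w^*&v\end{pmatrix}\ge_s0$. Here $\Gamma_s$ acts on each block.

By (G2), $0\le_sw\le_su$ implies $f(w)\le f(u)$.

If $Q\ne0$ is a PPT operator on $n$ copies of $IO$, then
$$f_Q(w)=|\operatorname{Tr}Qw^{\otimes n}|^{1/n}$$
is a gauge. Indeed, the block matrix in (G2) remains $\ge_s0$ when each block is replaced by its $n$th tensor power. Pairing its blocks with $Q$ then gives a positive $2\times2$ matrix.

**Definition 2 (Extremal gauge).** Let $\bullet\in\{{\rm p},{\rm c}\}$. A gauge is *admissible* if it is at most $1$ on $\mathcal T^\bullet$. Let $F^\bullet$ be the pointwise supremum of the admissible gauges. For Hermitian $X\in V$, put
$$
\mathcal W^\bullet=\{u\ge0:F^\bullet(u)\le1\},\qquad \lambda^\bullet(X)=\sup_{u,v\in\mathcal W^\bullet}\|\sqrt u\,X\sqrt v\|_1 .
$$

Restricting $u,v$ to $\mathcal T_0$ in $\log_2\lambda^\bullet(J^\Gamma)$ gives the Holevo–Werner quantity [16]. The dual programs of [6] correspond to repeated use of (G2). The additional ingredient here is plurisubharmonicity.

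**Proposition 1.** The function $F=F^\bullet$ is an admissible gauge. It satisfies $F(w^*)=F(w)$ and
$$|\operatorname{Tr}w|/|O|\le F(w)\le|I|\,\|w\|_\infty .$$
It is the decreasing limit of a computable sequence of continuous functions $f_j$ that are positive away from $0$.

*Proof.* Let
$$
f_0(w)=\min_s\ \min\Big\{h_s(u):\begin{pmatrix}u&w\\w^*&u\end{pmatrix}\ge_s0\Big\},
$$
where $s$ runs over the indices occurring in $\mathcal T^\bullet$. This is a minimum of computable norms. It is at most $1$ on $\mathcal T^\bullet$, it is at most $|I|\|w\|_\infty$, and it dominates every admissible gauge.

Consider the operations that replace $f(w)$ by its minimum with one of
$$
\exp\int_0^1\log f(w+e^{2\pi it}Lw)\,dt,\qquad \sqrt{f(u)f(v)}\,\big\|(\Gamma_su)^{-1/2}(\Gamma_sw)(\Gamma_sv)^{-1/2}\big\|_\infty .
$$
Here $L:V\to V$ is linear of norm at most $1/2$, $s\in\{0,1\}$, and $u,v>_s0$. These operations are monotone in $f$ and fix every gauge. With Gaussian rational parameters, they preserve computability, continuity, homogeneity, and positivity away from $0$.

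Starting from $f_0$, apply the rational operations in an order in which each occurs infinitely often. The resulting functions $f_j$ decrease to an upper semicontinuous function $f_\infty$ that dominates every admissible gauge. By monotone convergence, each rational operation fixes $f_\infty$. By upper semicontinuity and Fatou's lemma, so does every operation.

The first kind of operation now gives the local sub-mean inequality on complex lines, and hence (G1). The second gives (G2) for $u,v>_s0$, and the general case follows by upper semicontinuity. Thus $f_\infty$ is an admissible gauge and equals $F$. The remaining claims hold because $f_T$ and $w\mapsto F(w^*)$ are admissible gauges. ∎

## III. Exact entanglement cost of bipartite channels

### A. Simulation tasks and the main theorem

A Hermitian operator $Q$ on $(IO)^n$ is *causal* if there are operators $Q^{(j)}$ on $(IO)^j$ with $Q^{(n)}=Q$, $Q^{(0)}=1$, and
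$$\operatorname{Tr}_{O_j}Q^{(j)}=Q^{(j-1)}\otimes\mathbb 1_{I_j},\qquad 1\le j\le n .$$
These are the comb conditions [17], without positivity. They are affine and invariant under $\Gamma$.

An *$(n,m)$ simulator* of $\mathcal N$ is a channel $\mathcal P:\hat A\hat BI^n\to O^n$ with PPT Choi operator such that $\mathcal P(\Phi_m\otimes\cdot)=\mathcal N^{\otimes n}$. Here $\Phi_m$ is the maximally entangled state of Schmidt rank $m$. The simulator is:

- *parallel*, with no further condition;
- *causal*, if $\mathcal P(\sigma\otimes\cdot)$ has a causal Choi operator for every state $\sigma$;
- *sequential*, if it is a composition of $n$ PPT channels, the $j$th of which maps $I_j$ and a bipartite memory to $O_j$ and a new memory, the initial memory being $\hat A\hat B$.

Let $m_n$ be the least possible $m$ in each case. The corresponding values of $\limsup_n\frac1n\log_2m_n$ are $E^{\rm p}$, $E^{\rm c}$, and $E^{\rm seq}$. Sequential simulators are causal, so $E^{\rm p}\le E^{\rm c}\le E^{\rm seq}$.

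**Theorem 2 (Exact parallel and causal costs).** For every finite-dimensional bipartite channel $\mathcal N$ with Choi operator $J$,
$$E^{\rm p}(\mathcal N)=\log_2\lambda^{\rm p}(J^\Gamma),\qquad E^{\rm c}(\mathcal N)=\log_2\lambda^{\rm c}(J^\Gamma).$$

We first remove the resource state from the problem. Let $\mathcal Q_n^{\rm p}$ be the set of PPT operators $Q$ on $(IO)^n$ with $\operatorname{Tr}_{O^n}Q=\mathbb 1$, and let $\mathcal Q_n^{\rm c}$ consist of its causal elements. For Hermitian $Y$ on $(IO)^n$, put
$$\kappa^\bullet(Y)=\min\{t\ge0:\pm Y\le tQ\text{ for some }Q\in\mathcal Q^\bullet_n\}.$$
This is a norm, and it is submultiplicative under tensor products. Adding $(t\mathbb 1-\operatorname{Tr}_{O^n}P)\otimes\mathbb 1/|O|^n$ to $P$ shows that
$$
P\ge_20\ \text{ and }\ \operatorname{Tr}_{O^n}P\le_2t\mathbb 1\quad\Longrightarrow\quad\kappa^{\rm p}(P)\le t. \tag{2}
$$
For the rest of this section, write $X=J^\Gamma$.

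**Lemma 3 (following [3, 10]).** For $\bullet\in\{{\rm p},{\rm c}\}$,
$$2^{E^\bullet(\mathcal N)}=\lim_n\kappa^\bullet(X^{\otimes n})^{1/n}=\inf_n\kappa^\bullet(X^{\otimes n})^{1/n}.$$

*Proof.* Write $\kappa=\kappa^\bullet(X^{\otimes n})$. Taking traces gives $\kappa\ge1$, with equality if $m_n=1$.

Let $m\ge2$. After an isotropic twirl of $\hat A\hat B$, a simulator has Choi operator
$$J^{\otimes n}\otimes\Phi_m+G\otimes(\mathbb 1-\Phi_m),$$
where $G$ is the Choi operator of a channel. This simulator is causal exactly when $G$ is. Since $m\Phi_m^\Gamma$ is the swap operator, it is PPT exactly when
$$-(m-1)G^\Gamma\le X^{\otimes n}\le(m+1)G^\Gamma .$$
These inequalities force $G^\Gamma\ge0$, and hence $\kappa\le m+1$. Conversely, if $Q$ attains $\kappa$, they hold with $G=Q^\Gamma$ and $m=\lceil\kappa\rceil+1$. So $\kappa/2\le m_n\le3\kappa$, and Fekete's lemma finishes the proof. ∎

### B. Converse

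We claim that $f_Q$ is admissible for every $Q\in\mathcal Q_n^\bullet$. If $0\le w\le\rho\otimes\mathbb 1$, then $\operatorname{Tr}Qw^{\otimes n}\le\operatorname{Tr}Q(\rho\otimes\mathbb 1)^{\otimes n}=1$. This covers $\mathcal T_0$, and the same argument for $Q^\Gamma$ covers $\mathcal T_1$.

Now let $Q$ be causal and let $w\in\mathcal T_2$. Because $w$ is PPT, so is
$$
Q'=\operatorname{Tr}_{1,\dots,n-1}\big[Q\,(w^{\otimes(n-1)}\otimes\mathbb 1)\big]. \tag{3}
$$
Causality gives $\operatorname{Tr}_OQ'=t\mathbb 1$ with $t=\operatorname{Tr}Q^{(n-1)}w^{\otimes(n-1)}$. Hence $\operatorname{Tr}Qw^{\otimes n}=\operatorname{Tr}Q'w\le t$. Since $Q^{(n-1)}\in\mathcal Q^{\rm c}_{n-1}$, induction gives $t\le1$. This proves the claim.

Suppose that $\pm X^{\otimes n}\le\kappa Q$. Then $X^{\otimes n}=\kappa\sqrt Q\,Z\sqrt Q$ with $\|Z\|_\infty\le1$. For $u,v\in\mathcal W^\bullet$, Hölder's inequality and $f_Q\le F^\bullet$ give
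$$
\|\sqrt uX\sqrt v\|_1^n\le\kappa\,\big(\operatorname{Tr}Qu^{\otimes n}\big)^{1/2}\big(\operatorname{Tr}Qv^{\otimes n}\big)^{1/2}\le\kappa. \tag{4}
$$
By Lemma 3, $E^\bullet\ge\log_2\lambda^\bullet(X)$.

### C. Exact parallel simulation

A *form* of degree $k$ is a homogeneous polynomial $p$ on $V$ that is real on Hermitian operators. There is a unique permutation-invariant Hermitian operator $[p]$ on $(IO)^k$ with $p(w)=\operatorname{Tr}[p]w^{\otimes k}$. The operator $[pg]$ is the average of $[p]\otimes[g]$ over permutations of the copies.

Write $p\preceq_sg$ for $[p]\le_s[g]$. This relation is preserved under multiplication by any form that is $\succeq_s0$. Strict inequalities between forms on a cone are understood to hold away from $0$.

Call a nonconstant form $p$ *positivizing* if it is positive on $\mathcal C_0\cup\mathcal C_1$ and has the following property: for $s=0,1$ and every form $g$ that is positive on $\mathcal C_s$, one has $[p^jg]>_s0$ for all large $j$.

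**Proposition 4 (Approximation).** For every $\varepsilon\in(0,1)$ there is a positivizing form $p$, of some degree $k$, such that
$$p\ge\big((1-\varepsilon)F^\bullet\big)^k\ \text{ on }\mathcal C_0,\qquad p<1\ \text{ on }\mathcal T^\bullet .$$

The proof is in the Appendix. Powers of $p$ have the same properties, so $k$ can be taken arbitrarily large.

**Lemma 5.** Let $p$ be positivizing, let $g$ be a form of the same degree, and let $s\in\{0,1\}$. The following hold for all large $l$, with $C$ independent of $l$.

1. If $[g]\ge_s0$ and $g<p$ on $\mathcal C_s$, then $g^l\preceq_sCp^l$.
2. If $[g]>_s0$ and $g>p$ on $\mathcal C_s$, then $p^l\preceq_sCg^l$.

*Proof.* In the first case, choose $m$ so that $[p^m]>_s0$ and $p^jg\preceq_sp^{j+1}$ for all $j\ge m$. Then $g^m\preceq_sCp^m$ for some $C$, and
$$g^l\preceq_sCp^mg^{l-m}\preceq_sCp^{m+1}g^{l-m-1}\preceq_s\dots\preceq_sCp^l .$$
In the second case, $p^{j+1}\preceq_sp^jg$ for all $j$ beyond some $m$, and $p^m\preceq_sCg^m$. Hence $p^l\preceq_sp^mg^{l-m}\preceq_sCg^l$. ∎

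**Lemma 6.** Let $N_k=1+\binom{k+D^2-1}{k}$. There is a permutation-invariant operator $S\ge\pm X^{\otimes k}$ such that
$$\operatorname{Tr}Sw^{\otimes k}\le2N_k\,\lambda^\bullet(X)^kF^\bullet(w)^k\qquad\text{for all }w\ge0 .$$

*Proof.* Let $\mathcal U$ be the convex hull of the operators $w^{\otimes k}$ with $w$ in the closure of $\mathcal W^\bullet$. It is compact. By the minimax theorem [18],
$$
\inf_{S\ge\pm X^{\otimes k}}\ \max_{U\in\mathcal U}\operatorname{Tr}SU=\max_{U\in\mathcal U}\ \inf_{S\ge\pm X^{\otimes k}}\operatorname{Tr}SU\le\max_{U\in\mathcal U}\|\sqrt UX^{\otimes k}\sqrt U\|_1 .
$$
For the last step, take $S=U_t^{-1/2}|U_t^{1/2}X^{\otimes k}U_t^{1/2}|U_t^{-1/2}$ with $U_t=U+t\mathbb 1$, and let $t\downarrow0$.

By Carathéodory's theorem, $U=\sum_{i=1}^{N_k}\mu_iw_i^{\otimes k}$ with $\mu$ a probability vector. Thus $U=Z^*Z$, where $Z$ is the column with entries $\sqrt{\mu_i}\,(\sqrt{w_i})^{\otimes k}$. Therefore
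$$
\|\sqrt UX^{\otimes k}\sqrt U\|_1=\|ZX^{\otimes k}Z^*\|_1\le\sum_{i,j}\sqrt{\mu_i\mu_j}\,\lambda^\bullet(X)^k\le N_k\lambda^\bullet(X)^k .
$$
Choose a nearly optimal $S$, average it over permutations, and use homogeneity in $w$. ∎

The following construction serves for both costs. Take $p$ from Proposition 4, and put $\lambda'=\lambda^\bullet(X)/(1-\varepsilon)^2$. After replacing $p$ by a large power, Lemma 6 gives a form $\sigma(w)=\lambda'^{-k}\operatorname{Tr}Sw^{\otimes k}$ with $[\sigma]\ge0$ and $\sigma<p$ on $\mathcal C_0$. Symmetrizing $\pm X^{\otimes kl}\le S^{\otimes l}$ and applying Lemma 5 gives
$$
\pm X^{\otimes kl}\le C\lambda'^{\,kl}\,[p^l]\qquad\text{for all large }l. \tag{5}
$$
Here and in the rest of the proof, constants $C,C'$ do not depend on $l$.

By compactness there is $\theta<1$ such that $p\le(\theta h_s)^k$ on $\mathcal C_s$, for every index $s$ occurring in $\mathcal T^\bullet$. For each such $s$, choose $Q_1,\dots,Q_M\in\mathcal K_s$ with $Q_i>_s0$ and $\max_i\operatorname{Tr}Q_iw\ge\sqrt\theta\,h_s(w)$ on $\mathcal C_s$. These choices are unaffected by replacing $p$ by a power. We may therefore also assume that
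$$
p<g_s\ \text{ on }\mathcal C_s,\qquad\text{where}\quad[g_s]=\frac1M\sum_iQ_i^{\otimes k}>_s0. \tag{6}
$$
Lemma 5 then gives
$$
p^l\preceq_sCg_s^l\qquad\text{for }s=0,1\text{ and all large }l. \tag{7}
$$

For large $l$, the operator $[p^l]$ is PPT. By (7), its partial trace over the outputs is $\le_2C\mathbb 1$, so (2) gives $\kappa^{\rm p}([p^l])\le C$. Combining this with (5) and Lemma 3 gives $2^{E^{\rm p}}\le\lambda'$. Taking $\bullet={\rm p}$ and $\varepsilon\to0$ proves the first half of Theorem 2.

### D. Exact causal simulation

The completion used in (2) need not be causal, so we need a substitute. For $s=0,1$, put $\kappa_s(Y)=\kappa^{\rm c}(\Gamma_sY)$. This is the least $t$ such that $\pm Y\le_stQ$ for a causal PPT operator $Q$. Call a Hermitian operator $S$ on $(IO)^b$ *$s$-tame* if $\kappa_s(S^{\otimes r})$ is bounded by a polynomial in $r$.

**Lemma 7.** Suppose that $0\le_sS\le_sR$, where $s\in\{0,1\}$.

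1. If $R$ is $s$-tame, then $S$ is $s$-tame.
2. If $R$ is causal and $S$ is $(1-s)$-tame, then $S$ is $s$-tame.

*Proof.* The first claim follows from $0\le_sS^{\otimes r}\le_sR^{\otimes r}$. For the second, put $T_b=T^{\otimes b}$ and define
$$
\begin{aligned}
\widehat R&=S^{\otimes r}+\sum_{j=0}^{r-1}S^{\otimes j}\otimes(R-S)\otimes T_b^{\otimes(r-j-1)}\\
&=T_b^{\otimes r}+\sum_{j=0}^{r-1}S^{\otimes j}\otimes(R-T_b)\otimes T_b^{\otimes(r-j-1)} .
\end{aligned}
$$
The first line shows that $\widehat R\ge_sS^{\otimes r}\ge_s0$.

The second line shows that $\widehat R$ is causal. Indeed, $R-T_b$ is a difference of causal operators. When the uses are traced out from last to first, each summand therefore obeys the comb conditions and vanishes before $S^{\otimes j}$ is reached. The second line also gives
$$t:=\kappa_{1-s}(\widehat R)\le1+\kappa_{1-s}(R-T_b)\sum_{j<r}\kappa_{1-s}(S^{\otimes j}),$$
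which is polynomially bounded in $r$.

Choose a causal PPT operator $Q$ with $\pm\widehat R\le_{1-s}tQ$. Then $(\widehat R+tQ)/(1+t)$ is causal and PPT, and $\widehat R+tQ\ge_sS^{\otimes r}$. Thus $\kappa_s(S^{\otimes r})\le1+t$. ∎

Now take $\bullet={\rm c}$ in the construction of Section III C. Let $\Sigma$ be the compact set of trace-one elements of $\mathcal C_0\cup\mathcal C_1$. The function $g_2/p$ is positive on $\Sigma$, and by (6) it exceeds $1$ on $\mathcal C_0\cap\mathcal C_1$. A partition of unity therefore gives a continuous function on $\Sigma$ that exceeds $1$ on $\mathcal C_0$ and lies strictly between $0$ and $g_2/p$ on $\mathcal C_1$.

The functions $G/p^e$, with $e\ge1$ and $G$ a form of degree $ke$, make up a unital algebra that separates the points of $\Sigma$. By the Stone–Weierstrass theorem, some such $G$ satisfies
$$G>p^e\ \text{ on }\mathcal C_0,\qquad 0<G<p^{e-1}g_2\ \text{ on }\mathcal C_1 .$$
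Also $G<Cp^e$ on both cones for some $C$. Since $p$ is positivizing, there is $m$ such that, for all $j\ge m$, the operators $[p^j]$ and $[p^{j-e}G]$ are PPT, (7) holds with exponent $j$, and
$$
p^j\preceq_0p^{j-e}G\preceq_1p^{j-1}g_2,\qquad p^{j-e}G\preceq_2Cp^j .
$$
Multiply these relations by $g_2^{l-j}$ for $j=l,\dots,m+1$. This yields a finite chain of forms with PPT operators:
$$
p^l\preceq_0p^{l-e}G\preceq_1p^{l-1}g_2\preceq_0\dots\preceq_1p^mg_2^{l-m}.
$$

There is a constant $C'$, independent of $l$, with the following two properties.

- For both $s=0,1$, each member of the chain is $\preceq_sC'g_s^jg_2^{l-j}$ for some $j$. This follows from (7). The operator $[g_s^jg_2^{l-j}]$ is causal, being a mixture of tensor products of elements of $\mathcal K_s$.
- The last member is $\preceq_0C'g_2^l$, because $[g_2^m]>0$. Moreover $[g_2^l]\in\mathcal Q^{\rm c}_{kl}$.

Divide the chain by $C'$. Its last member is then $0$-tame. Using the two parts of Lemma 7 alternately and moving backward along the chain, we find that every member is both $0$-tame and $1$-tame. In particular,
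$$\kappa^{\rm c}([p^l]^{\otimes r})\le\operatorname{poly}(r)\,C'^{\,r},$$
where the polynomial may depend on $l$.

Take tensor powers in (5) and let $r\to\infty$. Lemma 3 gives $2^{E^{\rm c}}\le(CC')^{1/(kl)}\lambda'$. Letting $l\to\infty$ and then $\varepsilon\to0$ completes the proof of Theorem 2. ∎

### E. Computability and channels with one input

**Corollary 8.** There is an algorithm that, given a Choi operator with Gaussian rational entries and a rational $\varepsilon>0$, computes $E^{\rm p}$ and $E^{\rm c}$ to within $\varepsilon$.

*Proof.* By Lemma 3, the semidefinite programs $\kappa^\bullet(X^{\otimes n})$ give computable upper bounds with infimum $E^\bullet$. By Theorem 2 and Proposition 1, the numbers
$$\log_2\frac{\|\sqrt uX\sqrt v\|_1}{\sqrt{f_j(u)f_j(v)}},$$
with $j\ge0$ and rational $u,v>0$, are computable lower bounds with supremum $E^\bullet$. Enumerate both families until they are certified to be within $\varepsilon$ of each other. ∎

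**Corollary 9.** If $A_0$ or $B_0$ is one-dimensional, then $E^{\rm p}(\mathcal N)=E^{\rm c}(\mathcal N)$.

*Proof.* We show by induction that $\operatorname{Tr}Qw^{\otimes n}\le1$ for all $Q\in\mathcal Q_n^{\rm p}$ and $w\in\mathcal T_2$. Every input state $\rho$ is now PPT. Contracting the last use of $Q$ with $\rho\otimes\mathbb 1$ therefore leaves an element of $\mathcal Q_{n-1}^{\rm p}$. By the induction hypothesis, the PPT operator $Q'$ in (3) satisfies $\operatorname{Tr}_OQ'\le\mathbb 1$. On a one-party system this is the same as $\operatorname{Tr}_OQ'\le_2\mathbb 1$, so (2) gives $\operatorname{Tr}Q'w\le1$.

Thus $f_Q\le F^{\rm c}$ for every $Q\in\mathcal Q_n^{\rm p}$. Inequality (4) now gives $E^{\rm p}\ge\log_2\lambda^{\rm c}(X)=E^{\rm c}$. ∎

## IV. Separation of parallel and sequential simulation

The proofs in this section use only Lemma 3 and the converse. We begin with PPT operators whose two normalizations, before and after partial transposition, are very different.

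**Lemma 10.** Let $q\ge4$ be a power of two and let $\nu\in(0,1)$. There are bipartite systems $I,O$, PPT operators $P,U$ on $IO$, and a state $\rho$ on $I$ such that, with $\pi=\mathbb 1_I/|I|$,
$$
\operatorname{Tr}_OP\le(2+1/\nu)\mathbb 1,\qquad\operatorname{Tr}_OP^\Gamma\le3\cdot\mathbb 1,\qquad P^\Gamma\le(q+2)T,
$$
$$
U\le(\pi+q\nu\rho)\otimes\mathbb 1,\qquad U^\Gamma\le q\,\pi\otimes\mathbb 1,\qquad\operatorname{Tr}PU\ge q .
$$

*Proof.* Let $\mathcal L\subset\mathbb F_2^{q-1}$ be the simplex code. It is a subspace with $q$ elements, and every nonzero word has weight $q/2$.

Take $q-1$ sites. At each site, each party has an input of dimension $d$ and an output of dimension $d'=\lceil\nu^{2/q}d\rceil$. Put $\mu=(d'/d)^{q/2}$. Then $\mu\ge\nu$, and $\mu\to\nu$ as $d\to\infty$. For $c\in\mathcal L$, define four tensor products over the sites:

| operator | acts on | factor if $c_j=1$ | factor if $c_j=0$ |
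|---|---|---|---|
| $\Pi_c$ | $I$ | $\Phi_d$ | $\mathbb 1-\Phi_d$ |
| $\sigma_c$ | $I$ | $\Phi_d$ | $\mathbb 1/d^2$ |
| $E_c$ | $O$ | $\Phi_{d'}$ | $\mathbb 1$ |
| $\omega_c$ | $O$ | $\Phi_{d'}$ | $\mathbb 1/d'^2$ |

Set
$$
P=2T+\mu^{-1}\sum_{c\ne0}\Pi_c\otimes\omega_c,\qquad U=\pi\otimes\mathbb 1+\mu\sum_{c\ne0}\sigma_c\otimes E_c,\qquad\rho=\frac1{q-1}\sum_{c\ne0}\sigma_c .
$$
Let $\mathsf S_c$ swap Alice's and Bob's systems, both input and output, at the sites where $c_j=1$. Since $c\mapsto\mathsf S_c$ is a unitary representation, $\Pi=q^{-1}\sum_{c\in\mathcal L}\mathsf S_c$ is a projector. Since $d\,\Phi_d^\Gamma$ is the swap,
$$
|I|\,U^\Gamma=q\Pi,\qquad|O|\,P^\Gamma=\mathbb 1+q\Pi+o(1),\qquad\operatorname{Tr}_OP^\Gamma=2\cdot\mathbb 1+o(1),
$$
with errors in operator norm as $d\to\infty$. For large $d$, this proves that $P$ and $U$ are PPT, together with the three bounds involving $\Gamma$.

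The bound on $\operatorname{Tr}_OP$ holds because the $\Pi_c$ are mutually orthogonal projectors. The bound on $U$ holds once $(q-1)\mu\le q\nu$. Finally, dropping nonnegative terms gives
$$\operatorname{Tr}PU\ge2+\sum_{c\ne0}\operatorname{Tr}\Pi_c\sigma_c=q+1-o(1).\qquad∎$$

The next lemma embeds any Hermitian operator in the partial transpose of a channel.

**Lemma 11.** For every Hermitian $Y\in V$ there is a bipartite channel $\mathcal N_Y$, with input $I$ and an enlarged output, such that
$$
2^{E^{\rm p}(\mathcal N_Y)}\le1+\kappa^{\rm p}(Y^{\otimes2})^{1/2},\qquad 2^{E^\bullet(\mathcal N_Y)}\ge\operatorname{Tr}Yu-1\quad\text{for all }u\in\mathcal T^\bullet\cap\mathcal C_0 .
$$

*Proof.* Let $H$ be a Sylvester–Hadamard matrix of order $M\ge2$. It is symmetric and traceless, has entries $\pm1$, and has norm $\sqrt M$. Give each party an extra output of dimension $M$, and put
$$\tau=\frac1M\sum_a|aa\rangle\langle aa|,\qquad\Omega=\sum_{a,b}H_{ab}|ab\rangle\langle ba| .$$
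Then $\Omega$ is a traceless Hermitian unitary, and $\pm\Omega^\Gamma/M^2\le\tau/\sqrt M$. For large $M$, the equation
$$
J_Y^\Gamma=T\otimes\tau+Y\otimes\Omega/M^2 \tag{8}
$$
therefore defines the Choi operator $J_Y$ of a channel.

The norm $\kappa^{\rm p}$ is invariant under permutations of the copies, and $\pm\Omega/M^2$ is bounded by the maximally mixed state. Expanding the tensor power of (8) gives
$$\kappa^{\rm p}\big((J_Y^\Gamma)^{\otimes n}\big)\le\sum_j\binom nj\kappa^{\rm p}(Y^{\otimes j})\le C\big(1+\kappa^{\rm p}(Y^{\otimes2})^{1/2}\big)^n .$$
This proves the upper bound.

For the lower bound, $u\otimes\mathbb 1$ belongs to $\mathcal T^\bullet\cap\mathcal C_0$ for the enlarged output. Use it for both operators in (4). The second term of (8) contributes trace norm $\|\sqrt uY\sqrt u\|_1\ge\operatorname{Tr}Yu$, and the first contributes $\operatorname{Tr}Tu\le1$. ∎

**Theorem 12 (Unbounded gap).** For every $\varepsilon>0$ there is a finite-dimensional bipartite channel $\mathcal N$ with
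$$E^{\rm p}(\mathcal N)\le\varepsilon,\qquad E^{\rm seq}(\mathcal N)\ge E^{\rm c}(\mathcal N)\ge1/\varepsilon .$$

*Proof.* Take $(P,U,\rho)$ from Lemma 10 with $\nu=q^{-2}$, and take $(P',U',\rho')$ with $\nu=q^{-1}$. Regard the two pairs of systems as the input and output of a single use, and put
$$Y=P^\Gamma\otimes P',\qquad Z=(q+2)\,T\otimes P' .$$
Both operators are PPT, and $Y\le Z$. Lemma 10 bounds the norms of their partial traces over the output as follows:

| | before $\Gamma$ | after $\Gamma$ |
|---|---|---|
| $Y$ | $3(q+2)$ | $3(q^2+2)$ |
| $Z$ | $(q+2)^2$ | $3(q+2)$ |

Since $0\le Y\otimes Y\le Y\otimes Z$, implication (2) gives
$$
\kappa^{\rm p}(Y^{\otimes2})\le9(q+2)^3. \tag{9}
$$

Next consider the PPT operator $u=\frac13U^\Gamma\otimes U'$. For $Q\in\mathcal K_2$,
$$
\begin{aligned}
3\operatorname{Tr}Qu&=\operatorname{Tr}Q^\Gamma(U\otimes U'^\Gamma)\\
&\le\operatorname{Tr}Q\,(\pi\otimes\mathbb 1\otimes U')+q^{-1}\operatorname{Tr}Q^\Gamma(\rho\otimes\mathbb 1\otimes U'^\Gamma)\le2+1 .
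\end{aligned}
$$
The first inequality uses $U\le(\pi+\rho/q)\otimes\mathbb 1$ and $\pi^\Gamma=\pi$. The second uses $U'\le(\pi'+\rho')\otimes\mathbb 1$ and $U'^\Gamma\le q\pi'\otimes\mathbb 1$. Thus $u\in\mathcal T_2$. Also $\operatorname{Tr}Yu\ge q^2/3$.

Apply Lemma 11 to $q^{-7/4}Y$. By (9), the resulting channel satisfies
$$2^{E^{\rm p}}\le1+3(q+2)^{3/2}q^{-7/4},\qquad2^{E^{\rm c}}\ge q^{1/4}/3-1 .$$
Let $q\to\infty$. ∎

The parallel simulator in this proof offsets the large normalization of $Y^\Gamma$ in one use against the small normalization of $Z^\Gamma$ in another. A causal simulator must normalize each use separately, and the set $\mathcal T_2$ records this constraint.

**Proposition 13 (Non-additivity).** For every power of two $q\ge4$ there are bipartite channels $\mathcal N,\mathcal M$ such that, for $\bullet\in\{{\rm p},{\rm c}\}$,
$$E^\bullet(\mathcal N),\ E^\bullet(\mathcal M)\ge\log_2(q/2-1),\qquad E^\bullet(\mathcal N\otimes\mathcal M)\le\log_2(4q+12).$$

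*Proof.* With $P',U'$ as above, take $\mathcal N=\mathcal N_{P'}$ and $\mathcal M=\mathcal N_{P'^\Gamma}$, using the same $M$ for both. The lower bounds follow from Lemma 11, applied with $U'/2\in\mathcal T_0$ and $U'^\Gamma/2\in\mathcal T_1\cap\mathcal C_0$.

By (8), the partially transposed Choi operator of $\mathcal N\otimes\mathcal M$ and its negative are both bounded above by
$$(T\otimes\tau+P'\otimes\mathbb 1/M^2)\otimes(T\otimes\tau+P'^\Gamma\otimes\mathbb 1/M^2).$$
This operator satisfies the hypotheses of (2) with $t=4(q+3)$. For a single use $\kappa^{\rm c}=\kappa^{\rm p}$, so Lemma 3 gives the upper bound. ∎

## V. Concluding remarks

The exact parallel and causal PPT costs of a finite-dimensional bipartite channel are determined by two extremal gauges. Their definitions differ by one constraint. That constraint does not affect the cost when only one party has an input, but it can change the cost without bound when both do.

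Three questions remain open here. The first is whether $E^{\rm seq}=E^{\rm c}$ for all bipartite channels. The second is the complexity of evaluating (1), since Corollary 8 gives no bound on the running time. The third is the extension to the infinite-dimensional channels considered in [3].

## Appendix: Proof of Proposition 4

We use two published theorems.

**Catlin–D'Angelo** ([12], as stated in [15, Theorem 2.1]). Let $r$ and $g$ be Hermitian bihomogeneous polynomials on $\mathbb C^M$ that are positive on the diagonal away from $0$, with $r$ nonconstant. Suppose that $\{a:r(a,a)<1\}$ is strongly pseudoconvex, and that $|r(a,b)|^2<r(a,a)r(b,b)$ for linearly independent $a,b$. Then the coefficient matrix of $r^jg$ is positive definite for all large $j$.

**Hörmander** [13, Theorem 4.4.2]. Let $W$ be continuous and plurisubharmonic on $\mathbb C^N$, and let $\vartheta$ be a smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form. Then $\bar\partial g=\vartheta$ has a solution with
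$$\int|g|^2e^{-W}(1+|z|^2)^{-2}\le\int|\vartheta|^2e^{-W}.$$

We approximate $F=F^\bullet$ by a polynomial that satisfies a strict version of (G2), and then apply the first theorem.

Identify the traceless operators with $\mathbb C^N$, where $N=D^2-1$, using an orthonormal Hermitian basis. The adjoint becomes complex conjugation, and $|\cdot|$ denotes the Hilbert–Schmidt norm. Put $w_z=\mathbb 1/D+z$. Let $K$ be the closed unit ball of $\mathbb R^N$, and put $d(z)=\operatorname{dist}(z,K)$. If $w_z\in\mathcal C_0\cup\mathcal C_1$, then $z\in K$.

We choose small parameters $\alpha,\delta,\eta$ in this order, and then a large integer $n$. Constants $C$ may depend on $\alpha$, but not on $\delta$, $\eta$, or $n$.

### 1. Smoothing in real directions

Let $\chi$ be a smooth probability density on $\mathbb R^N$ supported in $|\xi|\le\alpha$. Define
$$f(w)=\exp\int\log F\big(w+(\operatorname{Tr}w)(\alpha\mathbb 1-\xi)\big)\chi(\xi)\,d\xi,\qquad\phi(z)=\log f(w_z).$$
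On the support of $\chi$ we have $0\le_2\alpha\mathbb 1-\xi\le_22\alpha\mathbb 1$. The linear maps inside $F$ are therefore completely positive, also after conjugation by $\Gamma$. Hence $f$ is homogeneous and satisfies (G2). Monotonicity of $F$ and convexity of each $\mathcal T_s$ give
$$
f\ge F\ \text{ on }\mathcal C_0,\qquad f\le1+2\alpha D\ \text{ on }\mathcal T^\bullet. \tag{A1}
$$

We have $\phi=\phi_0*\chi$, where $\phi_0(z)=\log F(w_z+\alpha\mathbb 1)$ and the convolution is in real directions. By Proposition 1, both $\phi_0$ and $\phi$ are plurisubharmonic, bounded below, invariant under conjugation, and at most $\log(1+|z|)+C$. The restriction of $\phi$ to $\mathbb R^N$ is smooth.

We claim that $\phi$ is locally Lipschitz and that, for real $x,y$ with $|x|,|y|\le2$,
$$
\phi(x+iy)\ge\phi(x)-\tfrac12\phi''(x)[y,y]-C|y|^3. \tag{A2}
$$

To see this, let $\phi_0^t\downarrow\phi_0$ be the standard smooth plurisubharmonic regularizations. For a test function $\zeta\ge0$ on $\mathbb R^N$, put $g=\phi_0^t*\zeta$. This function and its $x$-derivatives are locally bounded, uniformly in $t$. Plurisubharmonicity gives $\partial_y^2g\ge-\partial_x^2g$ as quadratic forms. So $g$ is locally bounded and semiconvex in $y$, and therefore locally Lipschitz, uniformly in $t$.

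Every real test function is a difference of nonnegative ones, so the Lipschitz bound holds for all $\zeta$. In particular, for $g=\phi_0^t*\chi$, both $g$ and $\partial_x^2g$ are locally Lipschitz, uniformly in $t$. Since $g$ is even in $y$,
$$g(x+iy)=g(x)+\int_0^1(1-\tau)\,\partial_y^2g(x+i\tau y)[y,y]\,d\tau\ge g(x)-\tfrac12\partial_x^2g(x)[y,y]-C|y|^3 .$$
Letting $t\downarrow0$ proves the claim.

### 2. A holomorphic approximation near $K$

Let $\phi_1\in C_c^\infty(\mathbb R^N)$ be real and agree with $\phi$ on $|x|\le2$. Put
$$\psi(z)=(2\pi)^{-N}\int_{|\xi|\le1/\eta}\widehat{\phi_1}(\xi)\,e^{i\xi\cdot z}\,d\xi .$$
This function is entire and real on $\mathbb R^N$. Since $\widehat{\phi_1}$ decays rapidly, the derivatives of $\psi$ up to third order are bounded by $C$ on $|\operatorname{Im}z|\le3\eta$, and $\|\psi-\phi_1\|_{C^2(\mathbb R^N)}\le C\eta^3$. Taylor's formula and (A2) give
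$$
|\psi-\phi|\le C\eta^3\ \text{ on }K,\qquad\operatorname{Re}\psi\le\phi+C\eta^3\ \text{ where }d\le3\eta. \tag{A3}
$$

### 3. Passing to polynomials

Define $\omega(z)=\max\{d(z)/10,\ \log(|z|/2)\}$ for $|z|\le4$, and $\omega(z)=\log(|z|/2)$ otherwise. The two definitions agree near $|z|=4$. Thus $\omega$ is plurisubharmonic and locally Lipschitz, and $0\le\omega\le d$.

Put $\tilde\phi=\phi+\eta^{3/2}\omega$ and $\gamma=\eta^{5/2}/50$. For small $\eta$, (A3) gives
$$
\operatorname{Re}\psi\le\tilde\phi-2\gamma\qquad\text{where }\eta/2\le d\le3\eta. \tag{A4}
$$
Let $\theta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ where $d\le2\eta$ and supported where $d\le3\eta$. Hörmander's theorem and (A4) provide $g_n$ with
$$\bar\partial g_n=e^{n\psi}\bar\partial\theta,\qquad\int|g_n|^2e^{-2n\tilde\phi}(1+|z|^2)^{-2}\le C_\eta e^{-4n\gamma}.$$
The function $P_n=\theta e^{n\psi}-g_n$ is entire. The sub-mean inequality on unit balls gives, for small $\eta$ and large $n$,
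$$
\tfrac1n\log|P_n(z)|\le(1+\delta/2)\log(2+|z|)+C\qquad(z\in\mathbb C^N). \tag{A5}
$$
So $P_n$ is a polynomial of degree at most $(1+\delta/2)n$.

Next use balls of radius $1/n$. If $d(z)\le\eta$, apply the sub-mean inequality to $g_n$, which is holomorphic on the ball. If $d(z)>\eta$, apply it to $P_n$ and use (A4). Since $\tilde\phi$ is locally Lipschitz, on any fixed bounded set and for large $n$ we obtain
$$
\big|P_n-\mathbf 1_{\{d\le\eta\}}\,e^{n\psi}\big|\le e^{n(\tilde\phi-\gamma)}. \tag{A6}
$$
Replacing $P_n(z)$ by $\frac12\big(P_n(z)+\overline{P_n(\bar z)}\big)$ preserves (A5) and (A6). We may thus take $P_n$ real on $\mathbb R^N$.

On $K$ we have $|\tilde\phi-\psi|\le C\eta^3<\gamma/2$. By continuity and (A6), $P_ne^{-n\psi}\to1$ uniformly on a complex neighborhood of $K$. So $P_n>0$ on $K$ for large $n$, and by Cauchy's estimates,
$$
\tfrac1n\log P_n\to\psi\quad\text{with all derivatives on a complex neighborhood of }K. \tag{A7}
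$$

### 4. The strict Cauchy–Schwarz inequality

Fix $s\in\{0,1\}$. Let $a,\beta\in V$ satisfy $|a|=1$ and $\operatorname{Tr}a^*\beta=0$, and put $b=a+\beta$. Define $x,x'\in K$ and $z\in\mathbb C^N$ by
$$w_x=\Gamma_s(a^*a),\qquad w_{x'}=\frac{\Gamma_s(b^*b)}{1+|\beta|^2},\qquad w_z=\Gamma_s(a^*b).$$
Then $d(z)\le|z-x|\le|\beta|$. Write
$$\ell=\tfrac12\log(1+|\beta|^2),\qquad\Delta[g]=\operatorname{Re}\big(g(z)-\tfrac12g(x)-\tfrac12g(x')\big).$$
Property (G2) for $f$ says that $\Delta[\phi]\le\ell$.

We have $x'-x=2\operatorname{Re}(z-x)+O(|\beta|^2)$. Hence, if $g$ is holomorphic near $K$ and real at real points, then $\Delta[g]$ and its gradient in $\beta$ vanish at $\beta=0$.

We show that for large $n$, uniformly in $s$, $a$, and $\beta$,
$$
\Delta_n:=\Delta\big[\tfrac1n\log|P_n|\big]\le(1+3\delta/4)\,\ell. \tag{A8}
$$

*Large $\beta$.* By (A5) and (A7), $\Delta_n\le(1+\delta/2)\log(3+|\beta|)+C$. This gives (A8) for $|\beta|\ge R$, where $R$ depends on $\alpha$ and $\delta$ but not on $\eta$ or $n$.

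*Two bounds for $|\beta|\le R$.* First, for small $\eta$,
$$
\Delta[\psi]\le(1+\delta/4)\,\ell\qquad\text{whenever }d(z)\le\eta. \tag{A9}
$$
Indeed, (A3) gives $\Delta[\psi]-\ell\le C\eta^3$ there. This suffices if $|\beta|\ge\eta$, since then $\ell\ge\eta^2/4$.

On the ball $|\beta|\le\eta$, the function $\Delta[\psi]-\ell$ has third derivatives bounded by $C$, and it vanishes together with its gradient at $0$. Its quadratic Taylor term is therefore at most $C\eta^3$ on the sphere $|\beta|=\eta$, and so at most $C\eta|\beta|^2$ everywhere. Hence $\Delta[\psi]-\ell\le C\eta|\beta|^2$ on this ball, which proves (A9).

Second, for $|\beta|\le R$ and small $\eta$,
$$
\tilde\phi(z)-\gamma-\tfrac12\psi(x)-\tfrac12\psi(x')\le\ell+\eta^{3/2}|\beta|+C\eta^3-\gamma\le(1+\delta/4)\,\ell. \tag{A10}
$$
For the last step, $\ell\ge c_R|\beta|^2$ implies $\eta^{3/2}|\beta|\le\delta\ell/4+C_{R,\delta}\,\eta^3$, and $\eta^3=o(\gamma)$.

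*Conclusion for $|\beta|\le R$.* Now fix $\eta$. By (A7) and (A9), there is $\rho_0>0$ such that
$$\Delta_n\le(1+\delta/4)\ell+o(1)|\beta|^2\qquad\text{for }|\beta|\le\rho_0 .$$
By (A6), (A7), (A9), and (A10),
$$\Delta_n\le(1+\delta/4)\ell+o(1)\qquad\text{for }\rho_0\le|\beta|\le R .$$
Both errors are uniform as $n\to\infty$, so (A8) follows.

### 5. The positivizing form

Put $k=\lceil(1+\delta)n\rceil$, which exceeds $\deg P_n$, and define
$$p(w)=(\operatorname{Tr}w)^kP_n\!\Big(\frac w{\operatorname{Tr}w}-\frac{\mathbb 1}D\Big),\qquad r_s(a,b)=p\big(\Gamma_s(a^*b)\big).$$
Then $p$ is a form of degree $k$. It is positive on $\mathcal C_0\cup\mathcal C_1$ and vanishes on traceless operators. By (A8) and homogeneity, all nonzero $a,b\in V$ satisfy
$$
\frac{|r_s(a,b)|^2}{r_s(a,a)\,r_s(b,b)}\le\left(\frac{|\operatorname{Tr}a^*b|^2}{|a|^2|b|^2}\right)^{n\delta/4}. \tag{A11}
$$
This is the required strict inequality for linearly independent $a,b$.

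The function $b\mapsto\log|r_s(a,b)|^2$ is pluriharmonic near $a$. Expanding (A11) at $b=a$ therefore shows that the Levi form of $\log r_s(b,b)$ is at least $n\delta/4$ times that of $\log|b|^2$. It is thus positive in every nonradial direction, so $\{a:r_s(a,a)<1\}$ is strongly pseudoconvex.

Let $g$ be a form that is positive on $\mathcal C_s$. Apply the Catlin–D'Angelo theorem to $r_s$ and $g(\Gamma_s(a^*b))$. Writing $Y=\Gamma_s[p^jg]$, it says that for large $j$ the Hermitian form $Z\mapsto\operatorname{Tr}YZ^*Z$ is positive definite on the span of the tensor powers of elements of $V$. This span consists of all permutation-invariant operators. It contains the spectral projector of $Y$ onto $(-\infty,0]$, which must therefore be zero. Hence $[p^jg]>_s0$, and $p$ is positivizing.

Finally, (A3) and (A7) give
$$e^{-C\delta}f\le p^{1/k}\le e^{C\delta}f\qquad\text{on }\mathcal C_0\cup\mathcal C_1 .$$
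Divide $p$ by $\big(e^{2C\delta}(1+2\alpha D)\big)^k$. By (A1), the resulting form is less than $1$ on $\mathcal T^\bullet$, and its $k$th root is at least $e^{-3C\delta}F/(1+2\alpha D)$ on $\mathcal C_0$. Choosing first $\alpha$ and then $\delta$ small enough proves Proposition 4. ∎

## References

[1] K. Audenaert, M. B. Plenio, and J. Eisert, Phys. Rev. Lett. **90**, 027901 (2003).

[2] E. M. Rains, IEEE Trans. Inf. Theory **47**, 2921 (2001).

[3] X. Wang and M. M. Wilde, *Exact entanglement cost of quantum states and channels under positive-partial-transpose-preserving operations*, Phys. Rev. A **107**, 012429 (2023); arXiv:1809.09592.

[4] M. M. Wilde, *Entanglement cost and quantum channel simulation*, arXiv:1807.11939.

[5] X. Wang and M. M. Wilde, *Errata for "Cost of quantum entanglement simplified" and "Exact entanglement cost of quantum states and channels under PPT-preserving operations"*, doi:10.5281/zenodo.11061607 (2024).

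[6] L. Lami, F. A. Mele, and B. Regula, *Computable entanglement cost under positive partial transpose operations*, Phys. Rev. Lett. **134**, 090202 (2025); arXiv:2405.09613.

[7] R. Brinster, T. V. Kondra, H. Kampermann, D. Bruß, and N. Wyderka, *Multinegativity and single-letter formulas for asymptotic entanglement*, arXiv:2609.20698.

[8] F. A. Mele, S. Sen, and L. Lami, *Cost of entanglement simplified: a single-letter formula (after all)*, arXiv:2611.41528.

[9] W. Song, X.-L. Zong, and M. Yang, *Second-level termination of the PPT entanglement-cost hierarchy for two qutrits*, arXiv:2611.12993.

[10] G. Gour and C. M. Scandolo, *Entanglement of a bipartite channel*, Phys. Rev. A **103**, 062422 (2021); arXiv:1907.02552.

[11] S. Bäuml, S. Das, X. Wang, and M. M. Wilde, *Resource theory of entanglement for bipartite quantum channels*, arXiv:1907.04181.

[12] D. W. Catlin and J. P. D'Angelo, *An isometric imbedding theorem for holomorphic bundles*, Math. Res. Lett. **6**, 43 (1999).

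[13] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. (North-Holland, 1990).

[14] W. Bergweiler and A. Eremenko, *Distribution of zeros of polynomials with positive coefficients*, Ann. Acad. Sci. Fenn. Math. **40**, 375 (2015).

[15] C. Tan and W.-K. To, *Characterization of polynomials whose large powers have all positive coefficients*, arXiv:1701.02040.

[16] A. S. Holevo and R. F. Werner, Phys. Rev. A **63**, 032312 (2001).

[17] G. Chiribella, G. M. D'Ariano, and P. Perinotti, Phys. Rev. A **80**, 022339 (2009).

[18] M. Sion, Pacific J. Math. **8**, 171 (1958).
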